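# A tight lower bound for functional mirror ascent with any fixed mirror map

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional mirror ascent (FMA-PG; Vaswani et al., 2022) turns a mirror map into a surrogate for the return. When the map is curved enough, the policy improves under every parameterization. We ask how fast a good choice of map can make this method. We construct two-action environments with $S$ states and horizon $O(\log S\log\log S)$ on which, in the direct representation, every fixed mirror map with this guarantee needs $\tilde\Omega(S/\epsilon)$ iterations to reach accuracy $\epsilon$. The map may couple the states arbitrarily and may be designed with full knowledge of the dynamics. The Euclidean map attains the bound up to logarithmic factors, whereas reweighting it by the current occupancy reduces the count to $\mathrm{polylog}(S)/\epsilon^2$. The lower bound extends to the softmax representation with bounded logits. We also study the best constant in the convexity condition behind FMA-PG. With $A$ actions, it is bounded independently of $S$ for discount factors below $(1-o(1))/\ln A$, and unbounded above $(1+o(1))/\ln A$.

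## 1 INTRODUCTION

Many policy gradient methods improve a policy by repeatedly maximizing a surrogate for its return $J$. Vaswani et al. (2022) gave a systematic way to build such surrogates, called FMA-PG. One picks a functional representation of the policy, a mirror map $\phi$ and a step-size $\eta$, then linearizes $J$ and subtracts a Bregman divergence. If $J+\phi/\eta$ is convex, the surrogate lies below $J$ (their Proposition 1). Raising the surrogate then improves the policy, whatever its parameterization (their Theorem 1).

This theory concerns one fixed map $\phi$. The algorithms that Vaswani et al. derive from it weight the map by the occupancy of the current policy, so their map changes at every iteration. The same split appears in other work. Global rates for fixed maps at step-sizes with this guarantee grow with the number of states $S$ (Agarwal et al., 2021; Xiao, 2022; Fatkhullin and He, 2024). Occupancy-weighted methods have rates free of $S$ (Agarwal et al., 2021; Xiao, 2022; Sherman et al., 2025). The fixed maps studied so far treat the states separately, however, and a better-adapted map often removes a polynomial dependence on dimension. *Is there a fixed mirror map, however intricate, that keeps the improvement guarantee and removes the dependence on $S$?* We show that there is none. Our contributions are as follows.

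**A martingale of policies that visits every leaf**: In Section 3, we build a tree environment and a martingale in policy space that steers the agent to each leaf in turn. A convex function accumulates curvature along a martingale, so a fixed mirror map has to pay for all the leaves.

**A tight iteration lower bound**: In Section 4, we prove that every fixed map with the improvement guarantee needs $\tilde\Omega(S/\epsilon)$ iterations in the direct representation, with a similar bound for bounded logits. The proof uses only the guarantee, so no sharper sufficient condition for improvement can avoid it. Projected gradient ascent matches the bound, and its reweighted version is exponentially faster. Changing the map between iterations is therefore essential to FMA-PG.

**The best constant in the convexity condition**: In Section 5, we show that the smallest range of $\phi/\eta$ that makes $J+\phi/\eta$ convex grows, in the worst case, by a factor $(1+o(1))\gamma\ln A$ per time step. An explicit nested-entropy map attains this rate. Maps that decompose across states pay a factor $\gamma A$.

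## 2 PROBLEM FORMULATION

An *environment* has $S$ states, $A$ actions, transition probabilities $P$, an initial distribution $d_0$ and a discount factor $\gamma\in(0,1)$. Together with a reward $r(s,a)\in[0,1]$, it forms a Markov decision process (MDP). A policy $\pi$ has occupancy $d^\pi(s)=\sum_{h\ge0}\gamma^h\,\mathbb P^\pi(s_h=s)$, value functions $V^\pi$ and $Q^\pi$, and return
$$J(\pi)=\sum_{s,a}d^\pi(s)\pi(a|s)r(s,a),\qquad \frac{\partial J(\pi)}{\partial\pi(a|s)}=d^\pi(s)Q^\pi(s,a).$$
It is *$\epsilon$-optimal* if $J(\pi)\ge\max_{\pi'}J(\pi')-\epsilon$.

Policies are represented by points of a convex set $\mathcal X$. In the *direct representation*, a point is the table of probabilities $\pi(a|s)$. In the *softmax representation*, it is a table of logits, with $\pi(a|s)\propto e^{z(s,a)}$. A *mirror map* is any convex $\phi:\mathcal X\to\mathbb R$ that is differentiable on a convex set $\mathcal X^\circ\subseteq\mathcal X$ containing the iterates. Its Bregman divergence is $D_\phi(x',x)=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle$. The FMA-PG surrogate is
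$$\ell_t(x)=J(x_t)+\langle\nabla J(x_t),x-x_t\rangle-\tfrac1{\eta_t}D_\phi(x,x_t).$$

A *run with tolerance $\epsilon$* is a sequence $x_0,x_1,\dots$, with step-sizes $\eta_t\in(0,\eta]$, such that
$$\langle\nabla\ell_t(x_{t+1}),\,y-x_{t+1}\rangle\le\epsilon\qquad\text{for all }y\in\mathcal X.\tag{1}$$
Exact maximization satisfies (1), and the step-sizes may be chosen adaptively. All runs start from a fixed centre $x_0$ of $\mathcal X$, meaning that $2x_0-x\in\mathcal X$ for every $x\in\mathcal X$. With two actions, the uniform policy is the centre of the set of all policies. For unconstrained logits, every point is a centre.

**Definition (Safety).** The pair $(\phi,\eta)$ is *safe* for an environment if, for every reward and all $x,x'\in\mathcal X^\circ$,
$$\langle\nabla J(x),x'-x\rangle-\tfrac1\eta D_\phi(x',x)>0\quad\Longrightarrow\quad J(x')\ge J(x).$$

Safety holds when $J+\phi/\eta$ is convex for every reward. It is also necessary for an improvement guarantee that holds for all policy classes: if it fails, maximizing the surrogate over the class $\{x,x'\}$ lowers the return. The pair $(\phi,\eta)$ may depend on the environment in any way, but not on the reward.

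## 3 MARTINGALES AND FUNCTIONAL MIRROR ASCENT

A safe map needs curvature at a state roughly in proportion to the occupancy of that state. A map that decomposes across states must therefore pay for the largest occupancy that each state can have. A general map might hope to do much better, since the total occupancy of any single policy is only $1/(1-\gamma)$. This section describes the obstruction.

### 3.1 Two Properties of a Fixed Mirror Map

The following lemmas are proved in Appendix A.

**Lemma 1 (Runs stay in a Bregman ball).** Suppose that a run with tolerance $\epsilon$ satisfies $\langle\nabla J(x_t),\,x_{t+1}+x_T-2x_0\rangle\le G$ for all $t<T$, where $G\ge0$. Then $D_\phi(x_T,x_0)\le\eta T(G+\epsilon)$.

**Lemma 2 (Curvature accumulates along martingales).** If $X_0,\dots,X_M$ is a martingale taking finitely many values in $\mathcal X^\circ$, then
$$\sum_{j=1}^M\mathbb E\,D_\phi(X_j,X_{j-1})\le\mathbb E\,D_\phi(X_M,x_0).$$

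If $T$ iterations suffice for every reward, Lemma 1 places a near-optimal policy for every reward in one convex set, of Bregman radius proportional to $T$. By Lemma 2, it remains to find a martingale in this set along which safety forces a large total divergence.

**Connection to delta-convex functions**: Lemma 2 is classical in substance. Kalton et al. (2008, Lemma 2.4) use this telescoping argument to characterize differences of convex functions. Srebro et al. (2011) use martingales to characterize good mirror maps for online convex optimization. Our contribution is to construct such martingales for the return of an MDP and to turn them into iteration bounds.

### 3.2 The Switch Tree

Fix integers $n,k\ge2$, and let the actions be $\pm1$. A *switch* has an entrance and $2k$ inner states $c(a,i)$, for $a=\pm1$ and $1\le i\le k$. Its transitions are deterministic:

- At the entrance, action $a$ leads to $c(a,1)$.
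- At $c(a,i)$, action $-a$ leaves through the *left* exit.
- At $c(a,i)$, action $a$ leads to $c(a,i+1)$ if $i<k$, and leaves through the *right* exit if $i=k$.

From the entrance, the uniform policy leaves on the left with probability $1-2^{-k}$. It is the average of the two constant policies, and both of these leave on the right. One martingale step thus moves almost all the traffic from left to right, whichever way the coin falls. In both cases, the discounted probability of the favoured exit is at least
$$\rho=\gamma^{k+1}(1-2^{-k}).$$

The *switch tree* has one switch at each node of a complete binary tree with levels $0,\dots,n-1$. The exits of a switch lead to the entrances of its left and right children. The exits of the last level, whose switches we call leaves, lead to an absorbing state $\bot$. Put $L=n(2k+1)$, and let $\nu(s)=2^{-h}/L$ for each state $s$ of a level-$h$ switch. Then $\nu$ is a probability distribution. We set
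$$d_0=\tfrac12\,\delta_{\text{root entrance}}+\tfrac14\,\nu+\tfrac14\,\delta_\bot.$$
There are $S=(2k+1)(2^n-1)+1$ states, and $\min_s d_0(s)\ge1/(4nS)$.

Now give each switch an independent uniform sign, and reveal the signs *in order*: left subtree, node, right subtree. A switch plays uniformly until its sign is revealed, and plays that sign afterwards. These policies form a martingale. When the turn of a leaf comes, an ancestor has been revealed exactly if the leaf lies in its right subtree. At that moment, every ancestor points to the leaf.

## 4 ITERATION LOWER BOUND

Our main result is proved in Appendix B.

**Theorem 1 (Lower bound for every safe mirror map).** There is a universal constant $c>0$ with the following property. Consider a switch tree with $\rho\ge1/2$, and let $(\phi,\eta)$ be safe for it. Suppose that, for every reward, some run with tolerance $\epsilon$ reaches an $\epsilon$-optimal policy within $T$ iterations.

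1. In the direct representation, if $\epsilon\le c/L$, then
$$T\ge\frac{c\,(2\rho)^n}{L^3\,\epsilon}.$$
2. In the softmax representation, if the logits of these runs lie in $[-Z,Z]$ for some $Z\ge1$, and $\epsilon\le c/(L^2Z)$, then
$$T\ge\frac{c\,(2\rho)^n}{L^4Z^2\,\epsilon}.$$

To read the bound, take $n\ge4$, $k=\lceil\log_2n\rceil$ and $\gamma=1-1/L$. Then $\rho^n\ge(1-1/L)^L(1-1/n)^n\ge1/16$, which also gives $\rho\ge1/2$. The horizon is $1/(1-\gamma)=O(\log S\log\log S)$, and
$$T=\Omega\!\left(\frac{S}{\epsilon\log^4S}\right)\ \text{(direct)},\qquad T=\Omega\!\left(\frac{S}{\epsilon Z^2\log^5S}\right)\ \text{(softmax)}.\tag{2}$$
The bound remains polynomial at a fixed discount factor. For $\gamma=0.99$ and $k=6$, we have $2\rho>2^{0.875}$, so the direct representation needs $\Omega(S^{0.87}/\epsilon)$ iterations.

The next proposition shows that the first bound in (2) is tight, and that reweighting escapes it.

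**Proposition 1 (Fixed and reweighted Euclidean maps).** Consider any two-action MDP with $\min_sd_0(s)>0$, the direct representation, exact updates and $\epsilon\le1$.

1. Let $\mathcal X$ be the set of all policies. The pair $\phi(\pi)=\frac12\|\pi\|_2^2$, $\eta=(1-\gamma)^3/4$ is safe. The iterate $\pi_T$ is $\epsilon$-optimal once
$$T\ge\frac{8}{(1-\gamma)^5\,\epsilon\,\min_sd_0(s)}.$$
2. Let $\alpha=\epsilon(1-\gamma)^2/2$, and let $\mathcal X$ be the set of policies with all probabilities at least $\alpha$. With $\phi_t(\pi)=\frac12\sum_sd^{\pi_t}(s)\|\pi(\cdot|s)\|_2^2$ and $\eta=\alpha(1-\gamma)/2$, every surrogate lies below $J$ on $\mathcal X$. The iterate $\pi_T$ is $\epsilon$-optimal once
$$T\ge\frac{16}{(1-\gamma)^5\,\epsilon^2}.$$

On the environments of (2), the best safe fixed map thus takes $\tilde\Theta(S/\epsilon)$ iterations, and no map beats the Euclidean one by more than logarithmic factors. The reweighted map keeps the improvement guarantee and takes $\mathrm{polylog}(S)/\epsilon^2$ iterations. Proposition 1 serves as a benchmark, and its proof follows the statewise-improvement argument of Liu et al. (2024).

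**Comparison to lower bounds for particular methods**: Li et al. (2023) prove a much larger lower bound for one geometry, the Euclidean map on logits. Johnson et al. (2023) and Barua and Khodadadian (2026) prove lower bounds for occupancy-weighted methods, whose rates do not depend on $S$. In the lower bound of Dragomir et al. (2022) for Bregman methods, the adversary chooses the mirror map. In Theorem 1, the algorithm designer chooses it after seeing the environment. We know of no earlier bound of this kind for policy optimization.

**Comparison to local smoothness**: Sherman et al. (2025) observe that Euclidean smoothness leads to rates that grow with $S$, and they replace it by smoothness in a norm that changes with the policy. Theorem 1 shows that no fixed Bregman geometry on policies could have served instead.

**Connection to large step-sizes and occupancy measures**: Tabular projected gradient ascent converges for arbitrarily large step-sizes (Liu et al., 2024), but such steps need not be safe. Theorem 1 therefore measures the cost of making the guarantee independent of the parameterization. It also concerns representations of the policy itself. On occupancy measures, where the return is linear, the conditional entropy is a natural fixed mirror map (Neu et al., 2017).

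## 5 THE BEST CONSTANT IN THE CONVEXITY CONDITION

We now study the condition that $J+\phi/\eta$ be convex, in the direct representation over all policies. Call
$$R=(\sup\phi-\inf\phi)/\eta$$
the *radius* of $(\phi,\eta)$. It is the product of smoothness and diameter that appears in analyses based on relative smoothness (Bauschke et al., 2017; Lu et al., 2018). For example, when $J+\phi/\eta$ is convex, exact updates from a minimizer of $\phi$ satisfy
$$\frac1T\sum_{t<T}\langle\nabla J(\pi_t),\pi-\pi_t\rangle\le\frac{R+1/(1-\gamma)}{T}\qquad\text{for every }\pi,\tag{3}$$
as we recall in Appendix A.

Let $J^H$ be the expected discounted reward of the first $H$ steps, and put
$$\kappa_+=\ln A+1,\qquad\kappa_-=\ln A-\ln(1+\ln^2A)-1.$$

**Theorem 2 (Optimal radius).** Let $A\ge2$ and $H\ge4$.

1. Every environment has a mirror map $\phi_H$ such that $J^H+\phi_H$ is convex for every reward, with radius at most
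$$\frac{\ln A}{1-\gamma}\sum_{h<H}(\gamma\kappa_+)^h.$$
If $\gamma\kappa_+<1$, it also has a mirror map $\phi$ such that $J+\phi$ is convex for every reward, with radius at most $1+\frac{\ln A}{(1-\gamma)(1-\gamma\kappa_+)}$.
2. If $\kappa_->0$, there is an MDP with $J=J^H$ on which every pair that makes $J+\phi/\eta$ convex has radius at least $\frac{\gamma^2}2(\gamma\kappa_-)^{H-3}$.
3. There is an MDP with $J=J^H$ on which every such pair of the form $\phi(\pi)=\sum_s\phi_s(\pi(\cdot|s))$ has radius at least $\frac\gamma2(\gamma A)^{H-2}$.

The proof is in Appendix C. In parts 2 and 3, the map may even depend on the reward. Since $\kappa_\pm=(1+o(1))\ln A$ as $A\to\infty$, the theorem locates a transition at $\gamma=(1+o(1))/\ln A$. Below it, the convexity condition can always be met with a radius independent of $S$, and above it this is impossible. For maps that decompose across states, it is already impossible when $\gamma>1/A$.

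The map in part 1 is explicit. For $p,u\in[0,1]$, let
$$W(p,u)=\int_0^\infty\min(p,ue^{-t})\,dt=\begin{cases}u,&u\le p,\\ p+p\ln(u/p),&u>p,\end{cases}$$
with $W(0,u)=0$. Let $\mathrm{Ent}$ denote Shannon entropy, and let $F_h=\ln A\sum_{i<h}(\gamma\kappa_+)^i$. Starting from $U^1_s=\mathrm{Ent}(\pi(\cdot|s))$, define
$$U^{h+1}_s=\mathrm{Ent}(\pi(\cdot|s))+\gamma F_h\sum_aW\Big(\pi(a|s),\ \frac1{F_h}\sum_{s'}P(s'|s,a)\,U^h_{s'}\Big),\tag{4}$$
and set $\phi_H=-\frac1{1-\gamma}\sum_sd_0(s)U^H_s$.

**Connection to Doob's inequality and dilated entropy**: The value $W(p,1)=p+p\ln(1/p)$ is the bound that Doob's maximal inequality gives for the expected supremum of a $[0,1]$-valued martingale started at $p$. Summing it over the actions produces $\kappa_+$. The recursion (4) resembles the dilated regularizers of Hoda et al. (2010). Those are convex in sequence-form (occupancy) variables, whereas $\phi_H$ is convex in the policy.

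## 6 CONCLUSION

We determined how much the choice of a fixed mirror map can do for FMA-PG. For small discount factors, maps that couple the states satisfy the convexity condition with a far smaller radius than maps that decompose across states. At nearly logarithmic horizons, there are environments on which no safe fixed map improves on projected gradient ascent by more than logarithmic factors, while reweighting by the occupancy is exponentially faster.

Our results have three limits. The softmax bound requires bounded logits, and we do not know whether logits of size polynomial in $S$ can avoid it. Theorem 1 requires each surrogate to be maximized up to the tolerance in (1), so it does not cover arbitrary partial inner loops. Finally, the transition in Theorem 2 concerns the radius, and we have not shown that the iteration complexity changes at the same discount factor.

---

# Supplementary Material

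## Organization of the Appendix

- A: Proofs for Section 3
- B: Proofs for Section 4
- C: Proofs for Section 5

## A Proofs for Section 3

**Proof of Lemma 1.** The three-point identity states that
$$\langle\nabla\phi(x_{t+1})-\nabla\phi(x_t),\,y-x_{t+1}\rangle=D_\phi(y,x_t)-D_\phi(y,x_{t+1})-D_\phi(x_{t+1},x_t).$$
Substituting it into (1) gives, for every $y\in\mathcal X$,
$$D_\phi(y,x_{t+1})-D_\phi(y,x_t)\le\eta_t\big(\epsilon+\langle\nabla J(x_t),x_{t+1}-y\rangle\big)-D_\phi(x_{t+1},x_t).\tag{5}$$
Take $y=2x_0-x_T$, which lies in $\mathcal X$, and sum over $t<T$. The right side is at most $\eta T(G+\epsilon)$. Expanding the definitions, the left side is
$$D_\phi(y,x_T)-D_\phi(y,x_0)=2D_\phi(x_0,x_T)+D_\phi(x_T,x_0)\ge D_\phi(x_T,x_0).\qquad\square$$

Inequality (3) also follows from (5). Take $\epsilon=0$, $\eta_t=\eta$ and $y=\pi$. Since $\ell_t\le J$, the right side of (5) is at most $\eta\langle\nabla J(\pi_t),\pi_t-\pi\rangle+\eta(J(\pi_{t+1})-J(\pi_t))$. Sum over $t$ and use $D_\phi(\pi,\pi_0)\le\phi(\pi)-\phi(\pi_0)$.

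**Proof of Lemma 2.** The martingale property gives $\mathbb E\langle\nabla\phi(X_{j-1}),X_j-X_{j-1}\rangle=0$. The sum therefore telescopes to $\mathbb E\phi(X_M)-\mathbb E\phi(X_0)$. Since $\mathbb EX_M=\mathbb EX_0$, this equals $\mathbb ED_\phi(X_M,x_0)-\mathbb ED_\phi(X_0,x_0)$, and the subtracted term is nonnegative. $\square$

## B Proofs for Section 4

### B.1 Proof of Theorem 1

**Notation.** We treat both representations together. For $s\ne\bot$, write
$$\pi(a|s)=\frac{1+f(a\,u_s(x))}2,$$
where $u_s$ is linear in $x$. Put $\theta=10^{-3}$, and define $f$, $u_s$ and two constants $m,C$ as follows. In the direct case we also set $Z=1$.

| | $f(y)$ | $u_s$ | $m$ | $C$ |
|---|---|---|---|---|
| direct | $y$ | $\pi(1\mid s)-\pi(-1\mid s)$ | $1$ | $2$ |
| softmax | $\tanh y$ | $(z(s,1)-z(s,-1))/2$ | $\frac12\ln(2L/\theta)$ | $2L/\theta+2Z$ |

In both cases, $|u_s|\le Z$ along the runs, $1-y^2\le f'(y)\le1$, $f$ is nondecreasing, $m\ge1$ and $1-f(m)\le\theta/L$. Moreover,
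$$(m-y)_+\le C\,\frac{1-f(y)}2\qquad\text{for }|y|\le Z.\tag{6}$$
This is an equality in the direct case. In the softmax case, it says that $(m-y)_+(1+e^{2y})\le e^{2m}+2Z$. For $0\le y\le m$, the left side is at most $2(m-y)e^{-2(m-y)}e^{2m}\le e^{2m}$. For $y<0$, it is at most $2(m+Z)\le e^{2m}+2Z$.

**Step 1: near-optimal policies lie in a small ball.** Let $\tau=16CL\epsilon/\theta$. For small enough $c$, the hypothesis on $\epsilon$ gives $\epsilon\le\tau\le1$. For each sign vector $\sigma=(\sigma_s)_{s\neq\bot}$, define the reward
$$r_\sigma(s,a)=\tau\,\mathbf 1\{a=\sigma_s\}\quad(s\ne\bot),\qquad r_\sigma(\bot,\cdot)=\tau.$$
Every trajectory reaches $\bot$ within $L$ steps. Hence $\sum_{s\ne\bot}d^\pi(s)\le L$, and every action value lies between $\tau/(1-\gamma)-\tau L$ and $\tau/(1-\gamma)$. The return does not depend on the policy at $\bot$, and
$$\sum_{s\ne\bot}\Big|\frac{\partial J}{\partial u_s}\Big|=\sum_{s\ne\bot}d^\pi(s)f'(u_s)\frac{|Q^\pi(s,1)-Q^\pi(s,-1)|}2\le\frac{\tau L^2}2.$$
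Let $x^\sigma$ be an $\epsilon$-optimal iterate for $r_\sigma$, reached within $T$ iterations. Since $|u_s(x_{t+1}+x^\sigma-2x_0)|\le4Z$, Lemma 1 applies with $G=2\tau L^2Z$. Let $K\subseteq\mathcal X^\circ$ be the convex hull of the points $x^\sigma$. By convexity of $D_\phi(\cdot,x_0)$,
$$D_\phi(x,x_0)\le3\eta T\tau L^2Z\qquad\text{for all }x\in K.\tag{7}$$

**Step 2: the set $K$ almost contains a cube.** The suboptimality of $\pi$ for $r_\sigma$ is
$$\tau\sum_{s\ne\bot}d^\pi(s)\pi(-\sigma_s|s)\ge\frac\tau4\sum_s\nu(s)\pi(-\sigma_s|s).$$
Together with (6), this gives
$$\sum_s\nu(s)\big(m-\sigma_su_s(x^\sigma)\big)_+\le\frac{4C\epsilon}\tau=\frac\theta{4L}.$$
Let $v$ be any vector with $|v_s|\le m$ for all $s$. By the minimax theorem,
$$\min_{x\in K}\sum_s\nu(s)|v_s-u_s(x)|=\max_{|y_s|\le\nu(s)}\ \min_{x\in K}\sum_sy_s\big(v_s-u_s(x)\big)\le\frac\theta{4L}.\tag{8}$$
For the inequality, take $x=x^\sigma$ with $\sigma$ the sign vector of $y$. Then $y_s(v_s-u_s(x))\le\nu(s)(m-\sigma_su_s(x))_+$ for each $s$.

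**Step 3: a martingale in $K$.** Give the switches independent uniform signs $\xi_g$, and put $v_s=m\xi_g$ for each state $s$ of switch $g$. By (8), we can choose a point $Y=Y(\xi)\in K$ with $\sum_s\nu(s)|u_s(Y)-v_s|\le\theta/(4L)$. Let $\mathcal F_j$ be generated by the first $j$ signs in the order of Section 3.2. Define
$$X_j=\mathbb E[Y|\mathcal F_j]\in K,\qquad v_{j,s}=\mathbb E[v_s|\mathcal F_j].$$
Thus $v_{j,s}=m\xi_g$ if the switch $g$ containing $s$ has been revealed, and $v_{j,s}=0$ otherwise.

Consider a leaf revealed at time $j$, and put
$$\mathrm{err}_s=|u_s(X_{j-1})-v_{j-1,s}|+|u_s(X_j)-v_{j,s}|.$$
Call the leaf *good* if $\sum_s\mathrm{err}_s\le\theta$, where the sum runs over the $L$ states of the switches on the path from the root to that leaf.

By Jensen's inequality, $\mathbb E\,\mathrm{err}_s\le2\,\mathbb E|u_s(Y)-v_s|$. A level-$h$ state lies on the paths of a fraction $2^{-h}=L\nu(s)$ of the leaves. Averaged over the leaves, the expectation of the sum is therefore at most $2L\cdot\theta/(4L)=\theta/2$. By Markov's inequality, the expected number of good leaves is at least $2^{n-2}$.

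**Step 4: conclusion.** Lemma 3 below shows that each good leaf contributes at least $\eta\rho^{n-1}/40$ to $\sum_jD_\phi(X_j,X_{j-1})$. The other terms are nonnegative. Lemma 2 and (7) then give
$$\frac{\eta(2\rho)^{n-1}}{80}\le3\eta T\tau L^2Z=\frac{48\,\eta\,T\,CL^3Z\,\epsilon}\theta.$$
In the direct case, $C=2$ and $Z=1$. In the softmax case, $C\le2002\,LZ$. Since $2\rho\le2$, both bounds follow. $\square$

**Lemma 3 (Cost of a good leaf).** If the leaf revealed at time $j$ is good, then $D_\phi(X_j,X_{j-1})\ge\eta\rho^{n-1}/40$.

**Proof.** We work on the segment $x(t)=(1-t)X_{j-1}+tX_j$ for $t\in[0,1]$. Dots denote derivatives in $t$. Let $g_0,\dots,g_{n-1}$ be the switches from the root to the leaf. We first show that the occupancy of the leaf is large and almost constant. We then find a reward whose return initially rises along the segment but ends lower.

*Occupancy of the leaf.* For $h<n-1$, define the *ideal policy* of $g_h$ to be uniform if the leaf lies in the left subtree of $g_h$, and constantly $\xi_{g_h}$ otherwise. By the order of revelation, for $s\in g_h$ we have $v_{j-1,s}=v_{j,s}=0$ in the first case, and $v_{j-1,s}=v_{j,s}=m\xi_{g_h}$ in the second. Along the segment, $\pi(1|s)$ is therefore within $(\mathrm{err}_s+\theta/L)/2$ of its ideal value, and its derivative is at most $\mathrm{err}_s/2$ in absolute value. Put
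$$\theta_h=\sum_{s\in g_h}\frac{\mathrm{err}_s+\theta/L}2,\qquad\text{so that}\quad\sum_h\theta_h\le\theta.$$

Let $e_h(s)$ be the discounted probability of reaching the entrance of $g_{h+1}$ from $s\in g_h$, and let $e_h$ be its value at the entrance of $g_h$. No state of a switch is visited twice. So $e_h(s)$ is affine in each probability $\pi(1|s')$, and it takes values in $[0,1]$. Its partial derivatives are thus at most $1$ in absolute value, and
$$e_h\ge\rho-\theta_h,\qquad|\dot e_h(s)|\le\theta_h.$$

Let $w_h$ be the occupancy of the entrance of $g_h$. Then $w_0\ge1/2$ is constant, and
$$w_{h+1}=w_he_h+\sum_{s\text{ inner in }g_h}d_0(s)e_h(s)+d_0(\text{entrance of }g_{h+1}).$$
Since $\rho\ge1/2$, we obtain
$$w_h\ge\tfrac12\prod_{i<h}(\rho-\theta_i)\ge\tfrac12(1-2\theta)\rho^h\ge\tfrac13\rho^h\ge\tfrac13\,2^{-h}.$$
The inner states of $g_h$ have total initial mass at most $2^{-h}/4\le w_h$. Hence $|\dot w_{h+1}|\le|\dot w_h|e_h+2w_h\theta_h$. Dividing by $w_{h+1}\ge w_he_h$ and using $e_h\ge0.499$ gives
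$$\frac{|\dot w_{h+1}|}{w_{h+1}}\le\frac{|\dot w_h|}{w_h}+5\theta_h.$$
For $w=w_{n-1}$, we conclude that
$$w\ge\rho^{n-1}/3,\qquad|\dot w|\le0.005\,w,\qquad w(1)\le1.01\,w(0).\tag{9}$$

*A test reward.* Let $\xi$ be the sign of the leaf. Give reward $\gamma/4$ to action $\xi$ at the entrance of the leaf, reward $1$ to action $\xi$ at its state $c(-\xi,1)$, and reward $0$ everywhere else. Let $p$ and $q$ be the probabilities of action $\xi$ at these two states, and let $b=d_0(c(-\xi,1))$. The return is
$$J=\gamma w\big[p/4+(1-p)q\big]+bq.$$
We have $L\ge10$, and $\gamma>0.79$ because $\gamma^3\ge\rho\ge1/2$. Thus $b=2^{-(n-1)}/(4L)\le0.075\,w(0)\le0.1\,\gamma w(0)$.

At both states, $v_{j-1,s}=0$ and $v_{j,s}=m\xi$. Since the leaf is good,
$$p(0),q(0)\in[0.499,\,0.501],\qquad p(1),q(1)\ge0.999,\qquad\dot p(0),\dot q(0)\in\big[0.998\tfrac m2,\ 1.002\tfrac m2\big].$$
With (9), these bounds give
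$$J(1)-J(0)\le\gamma w(0)\,\big[1.01\cdot0.251-0.373+0.1\cdot0.501\big]<0.$$
At $t=0$, they also give
$$\begin{aligned}\dot J&=\gamma w\big[(1-p)\dot q-(q-\tfrac14)\dot p\big]+\gamma\dot w\big[p/4+(1-p)q\big]+b\dot q\\&\ge\gamma w\big[\tfrac m2(0.499\cdot0.998-0.251\cdot1.002)-0.005\big]\ \ge\ 0.118\,\gamma w\ \ge\ \rho^{n-1}/40.\end{aligned}$$
Safety holds for every reward, and this return decreases from $X_{j-1}$ to $X_j$. Therefore $D_\phi(X_j,X_{j-1})/\eta\ge\dot J(0)\ge\rho^{n-1}/40$. $\square$

### B.2 Proof of Proposition 1

We use two published results, both for rewards in $[0,1]$.

- *Agarwal et al. (2021, Lemma 54).* In the direct representation, $\nabla J$ is $2\gamma A/(1-\gamma)^3$-Lipschitz in the Euclidean norm.
- *Vaswani et al. (2022, Lemma 2), extending Ghosh et al. (2020).* For policies with positive probabilities,
$$J(\pi')\ge J(\pi)+\sum_{s,a}d^\pi(s)\pi(a|s)Q^\pi(s,a)\ln\frac{\pi'(a|s)}{\pi(a|s)}.$$

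**Improvement guarantees.** In part 1, the first result shows that $J+\phi/\eta$ is convex. For part 2, the inequality $\ln y\ge1-1/y$ gives
$$p\ln(p'/p)\ge(p'-p)-(p'-p)^2/p'.$$
Since $0\le Q^\pi\le1/(1-\gamma)$, the second result implies, for $\pi,\pi'\in\mathcal X$,
$$J(\pi')\ge J(\pi)+\langle\nabla J(\pi),\pi'-\pi\rangle-\frac1{\alpha(1-\gamma)}\sum_sd^\pi(s)\|\pi'(\cdot|s)-\pi(\cdot|s)\|_2^2.$$
For $\pi=\pi_t$, the right side is $\ell_t(\pi')$.

**Rates.** Let $\Delta_s=Q^{\pi_t}(s,1)-Q^{\pi_t}(s,-1)$. The update adds $\lambda_s\Delta_s$ to $\pi_t(1|s)$ and clips the result to the feasible interval. In part 1, $\lambda_s=\eta d^{\pi_t}(s)/2$, and we set $\lambda=\eta\min_sd_0(s)/2$. In part 2, $\lambda_s=\lambda=\eta/2$. In both cases, $\lambda_s\ge\lambda$ and $\lambda\le(1-\gamma)/2$.

Let $G_s=\max_{\pi\in\mathcal X}\sum_a\pi(a|s)Q^{\pi_t}(s,a)-V^{\pi_t}(s)$, so that $0\le G_s\le|\Delta_s|\le1/(1-\gamma)$. The one-step gain at $s$ is $\min(G_s,\lambda_s\Delta_s^2)\ge\lambda G_s^2$. All these gains are nonnegative, so
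$$V^{\pi_{t+1}}(s)\ge V^{\pi_t}(s)+\lambda G_s^2.$$
Let $V^*_{\mathcal X}$ be the optimal value function over the product set $\mathcal X$. Put $E_t=V^*_{\mathcal X}-V^{\pi_t}$ and $\delta_t=\max_sE_t(s)$. The Bellman equation gives $G_s\ge E_t(s)-\gamma\delta_t$. The function $y\mapsto y-\lambda(y-\gamma\delta_t)_+^2$ is nondecreasing on $[0,\delta_t]$. Hence
$$\delta_{t+1}\le\delta_t-\lambda(1-\gamma)^2\delta_t^2,\qquad\text{and so}\qquad\delta_T\le\frac1{\lambda(1-\gamma)^2T}.$$
This proves part 1. In part 2, the stated $T$ gives $\delta_T\le\epsilon/2$. Playing an optimal action with probability $1-\alpha$ at every state loses at most $\alpha/(1-\gamma)^2=\epsilon/2$, so restricting to $\mathcal X$ costs at most a further $\epsilon/2$. $\square$

## C Proofs for Section 5

### C.1 Proof of Theorem 2, part 1

**Concavity and range.** The integral formula shows that $W$ is continuous, jointly concave and nondecreasing in $u$. It is continuously differentiable for $p,u>0$, where
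$$\partial_uW(p,u)=\min(1,p/u)\ge p.\tag{10}$$
For a distribution $(p_a)$ and any $u_a\in[0,1]$, we have $\sum_aW(p_a,u_a)\le\sum_aW(p_a,1)\le\kappa_+$. Also, $F_1=\ln A$ and $F_{h+1}=\ln A+\gamma\kappa_+F_h$. By induction in (4), $U^h_s$ is a continuous concave function of $\pi$ with values in $[0,F_h]$. It is positive and differentiable at interior policies. Thus $\phi_H$ is convex, with range at most $F_H/(1-\gamma)$.

**Curvature of $\phi_H$.** Fix an interior policy $\pi$ and any policy $\pi'$. Let
$$B^h_s=U^h_s(\pi)+\langle\nabla U^h_s(\pi),\pi'-\pi\rangle-U^h_s(\pi')\ge0,\qquad\mathrm{KL}_s=\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
Then $B^1_s=\mathrm{KL}_s$. In (4), bound $W$ at $\pi'$ by its tangent plane at $\pi$, and apply (10). This gives
$$B^{h+1}_s\ge\mathrm{KL}_s+\gamma\sum_a\pi(a|s)\sum_{s'}P(s'|s,a)B^h_{s'}.$$
Unrolling the recursion, we obtain
$$D_{\phi_H}(\pi',\pi)\ge\frac1{1-\gamma}\sum_{i<H}\gamma^i\,\mathbb E^\pi\,\mathrm{KL}_{s_i}.\tag{11}$$

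**Curvature of $J^H$.** Let $v$ be a direction with $\sum_av(a|s)=0$ for every $s$, and put $y_i=v(a_i|s_i)/\pi(a_i|s_i)$. A change of measure gives
$$J^H(\pi+tv)=\sum_{h<H}\gamma^h\,\mathbb E^\pi\Big[r(s_h,a_h)\prod_{i\le h}(1+ty_i)\Big].$$
Since $0\le r\le1$, the second derivative at $t=0$ satisfies
$$\sum_{h<H}\gamma^h\,\mathbb E^\pi\Big[r(s_h,a_h)\Big(\big(\textstyle\sum_{i\le h}y_i\big)^2-\sum_{i\le h}y_i^2\Big)\Big]\ \ge\ -\frac1{1-\gamma}\sum_{i<H}\gamma^i\,\mathbb E^\pi y_i^2.$$
For $\pi'=\pi+tv$, we have $\mathbb E^\pi\mathrm{KL}_{s_i}=\frac{t^2}2\mathbb E^\pi y_i^2+o(t^2)$. By (11), the function $\Psi=J^H+\phi_H$ therefore satisfies
$$\liminf_{t\to0}\frac{\Psi(\pi+tv)+\Psi(\pi-tv)-2\Psi(\pi)}{t^2}\ge0$$
at every interior $\pi$. A continuous function on an interval with this property is convex: after adding any positive multiple of $t^2$ and subtracting a chord, it cannot have an interior maximum. So $\Psi$ is convex on the interior, and by continuity on all policies.

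**Infinite horizon.** The term $\mathbb E^\pi r(s_h,a_h)$ is multilinear in $h+1$ copies of $\pi$. Its second derivative along $v$ is at most $h(h+1)\max_s\|v(\cdot|s)\|_1^2\le h(h+1)A\|v\|_2^2$ in absolute value. Choose $H$ so large that $A\sum_{h\ge H}\gamma^hh(h+1)\le2/S$. Then $J-J^H+\|\pi\|_2^2/S$ is convex for every reward. Take $\phi=\phi_H+\|\pi\|_2^2/S$. The added term has range at most $1$, and $F_H\le\ln A/(1-\gamma\kappa_+)$. $\square$

### C.2 Proof of Theorem 2, parts 2 and 3

Both constructions end in *tests*. A test is a switch with $k=1$ in which the action that takes the left exit earns reward $1$, and both exits lead to $\bot$. All other rewards are zero. Wherever fewer than $A$ actions are specified, the remaining ones duplicate a specified action.

Suppose that a policy plays $\pm1$ uniformly in a test, and reaches its entrance at time $H-2$ with probability $w$ and at no other time. Replacing its play in the test by either constant sign lowers $J$ by $\gamma^{H-1}w/2$. If the sign is uniformly random, this replacement is a martingale step. Convexity of $J+\phi/\eta$ then implies that
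$$\text{the step raises }\mathbb E\phi\text{ by at least }\eta\,\gamma^{H-1}w/2.\tag{12}$$

**Part 3.** Take a complete $A$-ary tree of depth $H-2$, started at the root, with a test at each leaf. Each test can be reached with $w=1$. The step in (12) changes only the terms $\phi_s$ that belong to that test, so the ranges of those terms sum to at least $\eta\gamma^{H-1}/2$. The range of $\phi$ is the sum of the ranges of the $\phi_s$, and there are $A^{H-2}$ disjoint tests. The bound follows.

**Part 2.** Let $n=H-3$. Choose integers $N=N_0>N_1>\dots>N_k=0$ with $kN\le A$, and put $q_i=1-N_i/N_{i-1}$. We write $[N]=\{1,\dots,N\}$.

*The MDP.* Take a complete $k$-ary tree of depth $n$, and write $vi$ for the $i$-th child of node $v$. Each internal node $v$ has states $(v,g)$ for $g\in[N]$, and each leaf carries a test. At $(v,g)$, action $(i,g')\in[k]\times[N]$ leads to $(vi,g')$, or to the test of $vi$ if $vi$ is a leaf. The process starts in an extra state, where action $(1,g)$ leads to $(\text{root},g)$. Tests are entered at time $n+1=H-2$.

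*A random policy.* For each internal node $v$, draw an independent uniform ordering of $[N]$. Let $C_i(v)$ be the set of its first $N_i$ elements, and let $g^*(v)$ be its first element. For each leaf $v$, set $g^*(v)=1$ and draw an independent uniform sign. These draws define a deterministic policy $Y$:

- At the start, it plays $(1,g^*(\text{root}))$.
- At $(v,g)$, it plays $(i,g^*(vi))$, where $i$ is the unique index with $g\in C_{i-1}(v)\setminus C_i(v)$.
- In each test, it plays the sign of the leaf.

*The martingale.* We reveal the draws by a recursive visit, starting at the root. To visit a leaf, reveal its sign. To visit an internal node $v$, for $i=1,\dots,k$ in turn, visit $vi$ and then reveal $C_i(v)$. Let $\pi_j$ be the conditional expectation of $Y$ after $j$ revelations.

Consider the moment just before the sign of leaf $(i_1,\dots,i_n)$ is revealed. Let $v$ be an ancestor of this leaf, and let $vi$ be the child of $v$ on the path to it. The information revealed about the ordering of $v$ is exactly $C_0(v),\dots,C_{i-1}(v)$. Since $g^*(v)\in C_{i-1}(v)$ surely, the current policy can only arrive at states $(v,g)$ with $g\in C_{i-1}(v)$. Conditionally on what has been revealed, $C_i(v)$ is a uniform subset of $C_{i-1}(v)$ of size $N_i$. From each such state, the policy therefore moves to $vi$ with probability $q_i$.

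The leaf is thus reached with probability $w=q_{i_1}\cdots q_{i_n}$. Revealing its sign changes the policy only inside its test, so (12) applies. By Jensen's inequality, no other revelation lowers $\mathbb E\phi$. Summing over the leaves gives
$$\frac{\sup\phi-\inf\phi}\eta\ge\frac{\gamma^{H-1}}2\Big(\sum_{i=1}^kq_i\Big)^n=\frac{\gamma^2}2\Big(\gamma\sum_{i=1}^kq_i\Big)^{H-3}.$$

*The choice of sizes.* Let $\beta=\ln A$, which exceeds $1$ because $\kappa_->0$. Put $N=\lfloor A/(1+\beta^2)\rfloor\ge1$ and $N_i=\lfloor(1-1/\beta)N_{i-1}\rfloor$, and let $k$ be the first index with $N_k=0$. Since $N_i\le Ne^{-i/\beta}$, we have $k\le1+\beta\ln N\le1+\beta^2$, and so $kN\le A$. Since $N_i+1\ge(1-1/\beta)N_{i-1}$,
$$q_i\ge\Big(1-\frac1\beta\Big)\frac{N_{i-1}-N_i}{N_i+1}\ge\Big(1-\frac1\beta\Big)\sum_{l=N_i+1}^{N_{i-1}}\frac1l.$$
Summing over $i$ yields
$$\sum_{i=1}^kq_i\ge\Big(1-\frac1\beta\Big)\ln(N+1)\ge\Big(1-\frac1\beta\Big)\big(\beta-\ln(1+\beta^2)\big)\ge\kappa_-.\qquad\square$$
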